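# Online Fair Division with Frequency Predictions: Envy-Freeness up to $O(\log^3 n)$ Goods for Any Number of Goods

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $n$ agents with additive valuations over indivisible goods that arrive online and are assigned irrevocably. An adaptive adversary chooses the goods, subject to exact frequency predictions, which reveal each agent's multiset of values. Such predictions are known to recover offline share guarantees, but for five or more agents they allow no positive approximation of envy-freeness up to one good. We give a deterministic algorithm whose final allocation is envy-free up to $O(\log^3 n)$ goods. The guarantee has no multiplicative loss and is independent of the values and of the number of goods. The algorithm needs only each agent's total value and her $n^{O(1)}$ largest values, and neither of these suffices alone. We also show that $\Omega(\sqrt{\log n})$ goods must be removed even with full frequency predictions, so the optimal number is $(\log n)^{\Theta(1)}$.

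## 1 Introduction

A food bank or a computing cluster hands out resources as they become available, and its clients compare what they receive. When all goods are known in advance, round robin gives envy-freeness up to one good (EF1). When nothing is known, an adaptive adversary can force envy that grows polynomially in the number $m$ of goods, even with values in $[0,1]$ (Benadè et al., 2018).

Neoh, Peters and Teh (2026) asked which information about the future closes this gap. They studied *normalization information*, which gives each agent's total value, and *frequency predictions*, which give each agent's multiset of values. For two agents, totals already yield EF1. For any number of agents, frequency predictions recover every share guarantee that is feasible offline.

Envy among three or more agents is harder, because an agent also cares how the goods that she does not receive are split. Neoh et al. left EF1 open in this case. Neoh and Teh (2026a) then ruled out every positive approximation of EF1 for $n\ge5$. For general $n\ge 3$ they obtained $\frac1{n-1}$-EF$(n-2)$, where EF$k$ allows $k$ goods to be removed from the envied bundle. Their guarantee still permits envy linear in $m$. This leaves a basic question: *can information about each agent separately keep envy bounded, however many goods arrive?*

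### 1.1 Our Contributions

We answer this question positively. Throughout, valuations are additive, the information is exact, the adversary is adaptive, and fairness is evaluated on the final allocation.

In Section 3, we show that totals alone cannot guarantee EF$k$ for any $k$ independent of $m$ when $n\ge3$. Knowing only a fixed number of each agent's largest values fails already for $n=2$.

Section 4 contains our main result: the two kinds of information together suffice. Given each agent's total and her $n^{O(1)}$ largest values, a deterministic algorithm guarantees EF$k$ with $k=O(\log^3 n)$. To our knowledge, no exact EF$k$ guarantee with $k$ independent of $m$ was known under frequency predictions, even for three agents. The result also holds for chores. Our constants are very large, and we have not optimized them.

In Section 5, we complement this with a lower bound of $\Omega(\sqrt{\log n})$ under frequency predictions. Thus the values beyond the largest $n^{O(1)}$ can improve only the exponent of the logarithm.

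| Information | Guarantee | Reference |
|---|---|---|
| Totals | No positive approximation of EF$k$, for any $k$ | Proposition 3.1 |
| Frequency predictions | $\frac1{n-1}$-EF$(n-2)$ | Neoh and Teh (2026a) |
| Totals and $n^{O(1)}$ top values | **EF$k$ with $k=O(\log^3 n)$** | Theorem 4.1 |
| Frequency predictions | No positive approximation of EF$k$ if $n\ge 2^{128k^2}$ | Theorem 5.1 |

*Table 1. Guarantees for $n\ge3$ agents and arbitrarily many goods.*

### 1.2 Further Related Work

**Online Fair Division.** The meta-algorithm of Neoh et al. (2026) implements a picking sequence fixed in advance. Such algorithms give no positive approximation of EF$k$ for $k<n-2$ (Neoh and Teh, 2026a), so our bound needs a different method. With predictions of maximum values and a known horizon $m\ge n\log n$, Neoh and Teh (2026b) obtain normalized envy $O(\sqrt{m\log n/n})$ together with approximate proportionality.

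**Weaker Adversaries.** Against an oblivious adversary, Cohen, Teh and Wooldridge (2026) obtain $(1-\eta)$-EF$k$ with probability $1-\delta$ for $k=O(\eta^{-1}\log(n/\delta))$, without predictions. Halpern et al. (2025) relate additive envy under several adversaries to online discrepancy.

**Techniques.** We round a fractional allocation using an exponential potential, following Raghavan (1988) and Benadè et al. (2018). Our virtual payments come from Myerson's (1981) formula, and the use of artificial currency goes back at least to Hylland and Zeckhauser (1979). Adding a score minus the average score to an equal share is the form of weighted-score wagering (Lambert et al., 2008), which Freeman, Pennock and Wortman Vaughan (2019) connected to fair division. Two of our bonuses are variants of the logarithmic and spherical scoring rules. Our contribution is a way to cancel rounding errors with this currency at a cost independent of $m$.

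## 2 Preliminaries

Let $N=[n]$ be the agents, with $n\ge2$, and let $G=\{g_1,\dots,g_m\}$ be the goods in order of arrival. Each agent $i$ has an additive valuation $v_i\colon 2^G\to\mathbb R_{\ge0}$. An allocation $\mathcal A=(A_1,\dots,A_n)$ is a partition of $G$.

**Definition 2.1 (EF$k$).** For $\alpha\in(0,1]$, an allocation is *$\alpha$-EF$k$* if for all $i,j\in N$ there is a set $X\subseteq A_j$ with $|X|\le k$ and $v_i(A_i)\ge\alpha\, v_i(A_j\setminus X)$. We write EF$k$ when $\alpha=1$.

**Online Setting.** In round $t$, the algorithm sees $(v_i(g_t))_{i\in N}$ and assigns $g_t$ irrevocably. Beforehand, it receives one or more of the following for each agent $i$:

- *normalization information:* the total $v_i(G)$;
- *top-$r$ information:* her $r$ largest values, with multiplicity, padded with zeros if $m<r$;
- *frequency predictions:* the multiset $\{v_i(g):g\in G\}$.

Frequency predictions determine the other two. The adversary may react to earlier decisions but must respect the announced information.

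## 3 Impossibilities with Totals or Top Values Alone

Neoh et al. (2026) showed that totals allow no positive approximation of EF1 for $n\ge3$. Removing more goods does not help, and neither does replacing totals by top values.

**Proposition 3.1.** *Fix positive integers $k,r$ and $\alpha\in(0,1]$.*

1. *For $n\ge3$, no deterministic online algorithm given only normalization information guarantees $\alpha$-EF$k$.*
2. *For $n=2$, no deterministic online algorithm given only top-$r$ information guarantees EF$k$.*

The proof is in Appendix A.

## 4 Normalization and Top-Value Information

We use the parameters
$$\nu=10^4n,\qquad \ell=\ln\nu,\qquad \lambda=\frac1{\nu\ell},\qquad K=10^6\ell^2,\qquad L=\lceil10^{16}n\ell^3\rceil,$$
$$\varepsilon=\nu^{-4},\qquad P=\nu^{10},\qquad H=\nu^{60}.$$
Note that $\ell>9$, $L\le H$ and $\ell/(\lambda n)=10^4\ell^2$.

**Theorem 4.1.** *For $n\ge2$ agents with additive valuations, given exact normalization and top-$H$ information, Algorithm 1 returns an EF$k$ allocation with $k=\lfloor2L/n\rfloor=O(\log^3n)$.*

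The algorithm is deterministic and does not need to know $m$. After polynomial preprocessing of its information, it uses $\mathrm{poly}(n)$ real operations per good, counting $\exp$ and $\ln$ as single operations. We describe it here and analyze it in Appendix B.

### 4.1 Truncating the Valuations

For the analysis, append $H$ goods that are worthless to everyone, so that $m\ge H$. Each agent $i$ ranks the goods by value, breaking ties in favor of earlier arrivals. Let $T_i$ be her best $L$ goods, and let her *head* $B_i$ be her best $H$ goods. When a good arrives, top-$H$ information determines whether it lies in $B_i$ and, if so, its rank.

Let $\tau_i$ be her $L$-th largest value. Put $\bar v_i(g)=\min\{1,v_i(g)/\tau_i\}$ if $\tau_i>0$, and let $\bar v_i$ be the indicator of $T_i$ otherwise. Then $\bar v_i$ takes values in $[0,1]$, equals $1$ on $T_i$, respects the ranking, and has a known total.

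**Lemma 4.2.** *An allocation is EF$\lfloor 2L/n\rfloor$ if, for all $i,j\in N$,*
$$\bar v_i(A_j)-\bar v_i(A_i)\le\frac L{4n}\le|A_j\cap T_i|\le\frac{2L}n.\tag{1}$$

*Proof.* We have $v_i(A_j\setminus T_i)=\tau_i\big(\bar v_i(A_j)-|A_j\cap T_i|\big)\le\tau_i\bar v_i(A_i)\le v_i(A_i)$. ∎

From now on, we identify $g_t$ with $t$ and write $v_q^t=\bar v_q(g_t)$ for each agent $q$. Superscripts $s,t,m,0$ indicate rounds, and we drop them within a fixed round. Let $w_q^t=v_q^t\mathbf 1[t\in B_q]$, and define
$$R_q^t=L+\sum_{s>t}v_q^s,\qquad h_q^t=\frac{v_q^t}{R_q^t},\qquad Q_q^t=L+\sum_{s>t}(w_q^s)^2,\qquad \theta_q=\frac1H\sum_t w_q^t.$$
All of these are known in round $t$, as is the Euclidean norm $\|w_q\|$. We have $1/H\le\theta_q\le1$, and $v_q^t\le\theta_q$ for $t\notin B_q$.

### 4.2 A Fractional Allocation with Virtual Money

Agent $q$ has a *balance* $b_q$ and a *head correction* $c_q$, with $b_q^0=-K/R_q^0$ and $c_q^0=0$. In round $t$, she receives bonuses $\varphi_q^t,\psi_q^t$ and makes a payment $p_q^t$, all defined below. Her score and her fractional share of $g_t$ are
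$$\pi_q^t=b_q^{t-1}+c_q^{t-1}w_q^t+\varphi_q^t+\psi_q^t,\qquad y_q^t=\frac1n+\pi_q^t-\frac1n\sum_{q'\in N}\pi_{q'}^t.\tag{2}$$
After $g_t$ is assigned, her rounding error is $\xi_q^t=\mathbf 1[g_t\in A_q]-y_q^t$. With the *fee* $f_q^t=(Kh_q^t/R_q^t)\mathbf 1[R_q^t\le H]$, we update
$$b_q^t=b_q^{t-1}-p_q^t-f_q^t-h_q^t\xi_q^t\,\mathbf 1[t\notin B_q],\qquad c_q^t=c_q^{t-1}-\frac{w_q^t\xi_q^t}{Q_q^t}.\tag{3}$$

For each ordered pair $(i,j)$ of distinct agents, define the following, with the pair suppressed from the notation:
$$\rho_t=\frac{R_i^t}{R_j^t},\qquad\omega_t=\max\{1,\rho_t\},\qquad z_t=v_i^t-\rho_tv_j^t=R_i^t(h_i^t-h_j^t).$$
Note that $-\rho_t\le z_t\le1$, so $|z_t|\le\omega_t$.

The idea is that a unit of balance raises the share of every later good, so agent $i$ values it at about $R_i^t$. Outside her head, agent $j$ is refunded her rounding error at her own exchange rate. Agent $i$ then sees only the residual error $z_t\xi_j^t$. If $z_t\ne0$, the two agents disagree about the price of the good. A trade between them then yields a gain proportional to $z_t^2$, which can offset the variance of the residual error.

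To organize these trades, put
$$a_t=\min\Big\{1,\frac{|z_t|}{\omega_0}\Big\},\qquad W_t=P+\sum_{s\le t}a_s^2,$$
$$\beta_t=\varepsilon(R_j^t)^{-1/4}+\min\big\{\varepsilon,\ a_t(P/W_t)^{1/3}\big\},\qquad S_t=\sum_{s\le t}\beta_s|z_s|.$$
We call $S_t$ the *reserve* of the pair. For this pair, round $t$ is *fresh* if $S_t\le\varepsilon P\omega_0/2$. It is *early* if $R_j^t>H^2$, and *late* otherwise. A round is *flagged* if, for some pair, it is fresh and $a_t>\varepsilon$.

**Menus.** A *menu* is a nondecreasing function $F\colon\mathbb R_{\ge0}\to\mathbb R_{\ge0}$. It gives agent $q$ the bonus $F(h_q)$ for the payment $h_qF(h_q)-\int_0^{h_q}F\ge0$. We let $\varphi_q^t$ and $p_q^t$ be the total bonus and payment from the following menus.

- **(M1)** Every agent uses $F(u)=\lambda\ln(1+H^2u)$.
- **(M2)** For each ordered pair $(i,j)$, every agent uses a step of height $\beta_t$ at $h_j$. This is $F(u)=\beta_t\mathbf 1[u>h_j]$ if $h_i>h_j$, and $F(u)=\beta_t\mathbf 1[u\ge h_j]$ otherwise.
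- **(M3)** In flagged rounds only, agent $q$ uses $F_q(u)=\lambda\min\{1,u/\kappa_q\}$, where $\kappa_q=2\min\{\theta_q/R_q,\ H^{-2}\}$.

Menu (M1) handles late rounds. Extending its logarithmic range to all scales would make payments grow with $\log m$. Early rounds instead rely on the weak steps (M2), which suffice once a pair has a large reserve. Until then, (M3) supplies the missing gain. It treats agents unequally, but it is used in only $\mathrm{poly}(n)$ rounds. The fees protect $i$ when $R_j$ becomes much smaller than $R_i$.

**Head bonuses.** Head goods also earn a bonus that requires no payment. For each integer $r\ge0$ with $2^r\le\sqrt H$, let $x_{q,r}$ maximize $\langle w_q,x\rangle$ over vectors $x\in[0,1]^G$ supported on $B_q$ with $\|x\|\le2^r$. We compute this vector in advance as a function of rank, and set $\psi_q=\lambda\sum_rx_{q,r}$.

### 4.3 Rounding

A *test* for agent $j$ is a sequence $(\gamma_t)$ in which $\gamma_t$ is known before $g_t$ is assigned. We use the tests below, where $\gamma_t=0$ in rounds not mentioned and $\pm$ denotes two tests.

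- **(T1)** For each $i\in N$: $\gamma_t=\pm1/20$ for $t\in T_i$.
- **(T2)** $\gamma_t=\pm\sqrt{nL\ell}\,h_j^t$ for $t\notin B_j$.

For each $i\ne j$, let $\sigma=\|w_i\|/\|w_j\|$ and $\bar\sigma=\max\{1,\sigma\}$. Let $t_0$ be the first late round of $(i,j)$, which exists because $R_j^m=L$. We add:

- **(T3)** $\gamma_t=\lambda n(v_i^t-\sigma w_j^t)/(32\bar\sigma)$ for $t\in B_j$.
- **(T4)** $\gamma_t=\lambda nz_t/(16\omega_0)$ for early fresh $t\notin B_j$.
- **(T5)** $\gamma_t=\pm\nu z_t/(10S_t)$ for early non-fresh $t\notin B_j$.
- **(T6)** For each $r=0,\dots,\lceil2\log_2H\rceil$, with $\Lambda_r=2^r\omega_{t_0}$: $\gamma_t=\lambda nz_t/(8\Lambda_r)$ for late $t\notin B_j$ with $\omega_t\le\Lambda_r$.

Let $U_j^t=Q_j^t(c_j^t)^2+\frac12\sum_{s\le t}(c_j^{s-1}w_j^s)^2$. The potential is
$$\Phi_t=\sum_{j}\sum_{\text{tests }\gamma\text{ for }j}\exp\Big(\sum_{s\le t}\big(\gamma_s\xi_j^s-\tfrac2n\gamma_s^2\big)\Big)+\sum_j\exp\Big(\frac{nU_j^t}{32}-\sum_{s\le t}\frac{(w_j^s)^2}{8Q_j^s}\Big).$$

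> **Algorithm 1: EF$k$ given normalization and top-$H$ information**
>
> 1. Compute the truncations and head bonuses, and initialize $b^0$ and $c^0$.
> 2. When $g_t$ arrives, compute the menus, the tests, and the shares (2).
> 3. For each possible recipient, evaluate the updates (3) and the resulting $\Phi_t$.
> 4. Assign $g_t$ to a recipient minimizing $\Phi_t$, apply (3), and return to step 2.

The same argument applies to chores. There, EF$k$ means that each agent's envy toward another disappears after removing at most $k$ chores from her own bundle.

**Corollary 4.3.** *Theorem 4.1 also holds for chores with additive costs, given each agent's exact total cost and $H$ largest costs.*

## 5 Frequency Predictions

Theorem 4.1 applies in particular under frequency predictions. Even with this richer information, $k$ must grow with $n$.

**Theorem 5.1.** *Let $k\ge1$, $n\ge2^{128k^2}$ and $\alpha\in(0,1]$. No deterministic online algorithm given frequency predictions guarantees $\alpha$-EF$k$, even if all agents have the same multiset of values.*

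The proof is in Appendix C. For $k=1$, Neoh and Teh (2026a) obtain the sharp threshold $n\ge5$. Combining our two theorems gives the following.

**Corollary 5.2.** *Let $k^*(n)$ be the least $k$ for which a deterministic online algorithm with exact frequency predictions guarantees EF$k$ for $n$ additive agents and every number of goods. Then $k^*(n)$ is finite, $k^*(n)=\Omega(\sqrt{\log n})$, and $k^*(n)=O(\log^3n)$.*

## 6 Conclusion

Exact totals and polynomially many top values per agent eliminate the dependence of envy on the number of goods. No information about the arrival order, or about how different agents' values align, is needed. It remains open to find the exact growth of $k^*(n)$, to obtain practical constants, and to extend the guarantee to noisy predictions.

## References

- G. Benadè, A. Kazachkov, A. Procaccia and C.-A. Psomas. How to make envy vanish over time. *EC*, 2018.
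- S. Cohen, N. Teh and M. Wooldridge. Online fair division under an oblivious adversary. arXiv:2609.28333, 2026.
- R. Freeman, D. Pennock and J. Wortman Vaughan. An equivalence between wagering and fair-division mechanisms. *AAAI*, 2019.
- D. Halpern, A. Psomas, P. Verma and D. Xie. Online envy minimization and multicolor discrepancy: Equivalences and separations. arXiv:2502.14624, 2025.
- A. Hylland and R. Zeckhauser. The efficient allocation of individuals to positions. *Journal of Political Economy*, 1979.
- N. Lambert et al. Self-financed wagering mechanisms for forecasting. *EC*, 2008.
- R. Myerson. Optimal auction design. *Mathematics of Operations Research*, 1981.
- T. Y. Neoh, J. Peters and N. Teh. Online fair division with additional information. *ICML*, 2026. arXiv:2505.24503.
- T. Y. Neoh and N. Teh. Online fair division with frequency predictions. arXiv:2610.34625, 2026a.
- T. Y. Neoh and N. Teh. Closing gaps in online fair division. arXiv:2609.05310, 2026b.
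- P. Raghavan. Probabilistic construction of deterministic algorithms: Approximating packing integer programs. *JCSS*, 1988.

# Appendix

## A Omitted Proofs from Section 3

We use the following **bisection adversary** here and in Appendix C. It presents $M$ goods in $J$ consecutive blocks, and each agent *likes* a prescribed subset of these goods. Fix $Z>M/\alpha$.

Each agent has an interval, initially $[0,2^J]$. Within a block, she values the goods that she likes at $Z^e$, where $e$ is the midpoint of her interval, and the other goods at $0$. If she receives nothing in the block, she *misses* it, and $e$ becomes her upper endpoint. Otherwise, $e$ becomes her lower endpoint.

Call an agent *exposed* if some bundle contains $k+1$ goods that she likes from blocks that she missed. If her final interval is $[e,e+1]$, each of these goods is worth at least $Z^{e+1}$ to her. Her own bundle is worth at most $MZ^e<\alpha Z^{e+1}$. Hence $\alpha$-EF$k$ fails whenever an exposed agent receives no further good.

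*Proof of Proposition 3.1.* For part 1, use $nk+1$ blocks of one good each, all liked by everyone. Scale all values so that no agent's total over these goods can exceed $1$. Some agent receives at least $k+1$ goods, so the other $n-1\ge2$ agents are exposed. One last good brings every total to $1$, and some exposed agent does not receive it.

For part 2, we use a consequence of the lower bound of Benadè et al. (2018). For every $C$, there is an $m$ such that any deterministic online algorithm for two agents can be forced to have envy above $C$ on $m$ goods with values in $[0,1]$. Announce that the top $r$ values all equal $1$, run this adversary with $C=k+r$, and append $r$ goods worth $1$ to both agents. The final envy exceeds $k$, so EF$k$ fails. ∎

## B Omitted Proofs from Section 4

### B.1 Estimates That Do Not Depend on the Allocation

Suppose $x_t\in[0,1]$ and $r_t=L+\sum_{s>t}x_s$. For any nonincreasing $F\ge0$ and $2\le u\le u'\le\infty$,
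$$\sum_{t:\,u\le r_t\le u'}x_tF(r_t)\le\int_{u-1}^{u'}F.\tag{4}$$
Indeed, the intervals $[r_t-1,r_{t-1}-1]$ have length $x_t$, have disjoint interiors, and lie in $[u-1,r_t]$. We apply (4) to $R_q^t$ and $Q_q^t$. Comparison with an integral also gives
$$\sum_ta_t^2W_t^{-4/3}\le3P^{-1/3}.\tag{5}$$

**Lemma B.1.** *Fix a pair $(i,j)$ and write $S=S_m$.*

- *(a) We have $\sum_{s\le t}|\rho_s-\rho_{s-1}|\le S_t/(\varepsilon(R_j^t)^{3/4})$ and $\rho_t-\rho_{t-1}\le\rho_th_j^t$.*
- *(b) If $t$ is fresh, then $W_t\le2P$. If it is fresh and early, then $\omega_t\le2\omega_0$. If it is not fresh, then $S_t\ge\varepsilon\omega_0P^{1/3}W_t^{2/3}/4$.*
- *(c) The sum of $(z_t/S_t)^2$ over early non-fresh rounds is at most $100/\nu^2$.*
- *(d) If $R_j^t>H$, then $\theta_i-\rho_t\theta_j\le\nu^{-24}(\omega_0+S)$.*

*Proof.* (a) Direct calculation gives $\rho_s-\rho_{s-1}=-z_s/R_j^{s-1}$, which implies the second claim. For the first, use $\beta_s\ge\varepsilon(R_j^s)^{-1/4}$ and $R_j^{s-1}\ge R_j^s\ge R_j^t$.

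(b) Since $\beta_s\ge\varepsilon a_s(P/W_s)^{1/3}$ and $|z_s|\ge\omega_0a_s$,
$$S_t\ge\varepsilon\omega_0(P/W_t)^{1/3}(W_t-P).$$
If $W_t>2P$, this exceeds $\varepsilon\omega_0P^{1/3}W_t^{2/3}/2$, so $t$ is not fresh and the third claim holds. If $W_t\le2P$ and $t$ is not fresh, the third claim follows from $S_t>\varepsilon P\omega_0/2$. In an early fresh round, (a) gives $|\rho_t-\rho_0|\le P\omega_0/H^{3/2}\le\omega_0$.

(c) We have $|z_t|\le\omega_0a_t+|\rho_t-\rho_0|v_j^t$. This is immediate if $|z_t|\le\omega_0$. Otherwise $z_t<0$, $a_t=1$ and $|z_t|\le\rho_tv_j^t$, which also gives the claim. By (a) and (b), in a non-fresh round,
$$\frac{|z_t|}{S_t}\le\frac{4a_t}{\varepsilon P^{1/3}W_t^{2/3}}+\frac{v_j^t}{\varepsilon(R_j^t)^{3/4}}.$$
By (4) and (5), the required sum is at most $96/(\varepsilon^2P)+6/(\varepsilon^2H)\le100/\nu^2$.

(d) Agent $j$ values $B_i$ at most $H\theta_j$. Also $z_s\le\omega_0a_s$, since $z_s\le1$. Using (a),
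$$H(\theta_i-\rho_0\theta_j)\le\sum_{s\in B_i}\big(z_s+(\rho_s-\rho_0)v_j^s\big)\le\omega_0\sqrt{HW_m}+\frac S\varepsilon\sum_{s\in B_i}\frac{v_j^s}{(R_j^s)^{3/4}}.$$
In the last sum, rounds with $R_j^s\le H$ contribute at most $4H^{1/4}$ by (4). The others contribute at most $H\cdot H^{-3/4}$.

By (b), $\omega_0\sqrt{W_m}\le\omega_0\sqrt{2P}+4S/\varepsilon$. By (a), replacing $\rho_0\theta_j$ by $\rho_t\theta_j$ costs at most $S/(\varepsilon H^{3/4})$. Therefore
$$\theta_i-\rho_t\theta_j\le\frac{\omega_0\sqrt{2P}+10S/\varepsilon}{\sqrt H}\le\nu^{-24}(\omega_0+S).\qquad∎$$

**Lemma B.2.** *At most $\nu^{20}$ rounds are flagged. For every agent $q$, each of $\varphi_q^t$, $\psi_q^t$ and $\sum_tp_q^t$ lies in $[0,\frac1{80n}]$.*

*Proof.* By Lemma B.1(b), each pair flags at most $P/\varepsilon^2=\nu^{18}$ rounds.

The bonuses from (M1), (M2) and (M3) are at most $120\ell\lambda$, $2n^2\varepsilon\le\lambda$ and $\lambda$, respectively. Also $\psi_q^t\le\lambda(1+\log_2\sqrt H)\le44\ell\lambda$.

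The payment for (M1) is at most $\lambda\min\{h_q,H^2h_q^2/2\}$. Splitting at $R_q=H^2$ and using (4), these payments total at most $\lambda(120\ell+1)$. Each payment for (M3) is at most $\lambda\kappa_q/2\le\lambda H^{-2}$, so these total at most $\lambda$.

The step of a pair $(i,j)$ costs any agent at most $\beta_th_j^t$. By (4), the first summand of $\beta_t$ contributes at most $4\varepsilon$ in total. The second contributes at most $\varepsilon\ln H$ over rounds with $R_j\le H$. For $R_j>H$, put $x=a_tW_t^{-1/3}$, so that the second summand is at most $P^{1/3}x$. There are two cases.

- If $x\le R_j^{-1/4}$, then $xh_j\le v_jR_j^{-5/4}$.
- Otherwise $W_t^{2/3}\le R_j^{1/2}$, and $xh_j\le x^2R_j^{-3/4}\le H^{-1/4}a_t^2W_t^{-4/3}$.

By (4) and (5), these rounds contribute at most $4P^{1/3}(H-1)^{-1/4}+3H^{-1/4}\le\varepsilon$. Thus all steps together cost at most $n^2\varepsilon(60\ell+5)\le\lambda$.

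Each of the three quantities is therefore at most $121\ell\lambda<1/(80n)$. ∎

### B.2 The Potential

Every test satisfies $|\gamma_t|\le1$. For (T4) and (T5), this follows from Lemma B.1(b) and (c). For the others, it follows from $h_j\le1/L$, $|v_i-\sigma w_j|\le\bar\sigma$ and $|z_t|\le\omega_t$.

**Lemma B.3.** *In every round, $y^t$ is a probability vector with entries in $[\frac1{2n},\frac3{2n}]$. Moreover, for every agent $j$, every test for $j$, and every $t$,*
$$\sum_{s\le t}\gamma_s\xi_j^s\le\frac2n\sum_{s\le t}\gamma_s^2+3\ell,\tag{6}$$
$$U_j^t\le\frac{400\ell}n,\qquad|b_j^t|\le\frac1{50n},\qquad|c_j^t|\le20\sqrt{\frac\ell{nL}}\le\frac1{50n}.\tag{7}$$

*Proof.* The potential has at most $200n^2\ell\le\nu^3$ terms, each initially $1$. We prove $\Phi_t\le\nu^3$ by induction.

First, this inequality implies (6) and (7) at time $t$. Taking logarithms of individual terms gives (6). It also gives the bound on $U_j^t$, because $\sum_s(w_j^s)^2/Q_j^s\le\ln(2H)\le61\ell$ by (4). The bound on $c_j^t$ follows from $Q_j^t\ge L$.

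For the balance, (4) gives $\sum_sv_j^s/(R_j^s)^2\le2/L$. Hence the initial charge and the fees total at most $3K/L$. By (T2), the accumulated rounding term in (3) has absolute value at most $7\sqrt{\ell/(nL)}$. Adding the payments from Lemma B.2 gives $|b_j^t|\le1/(50n)$.

Now suppose $\Phi_{t-1}\le\nu^3$. By (7) and Lemma B.2, $|\pi_q^t|\le1/(4n)$ for all $q$, which proves the claim about $y^t$. Consider drawing the recipient from $y^t$. Then $\xi=\xi_j^t$ satisfies $\mathbb E\xi=0$, $|\xi|\le1$ and $\mathbb E\xi^2\le2/n$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we get $\mathbb Ee^{\gamma_t\xi}\le e^{2\gamma_t^2/n}$. So no test term increases in expectation.

For the remaining term of agent $j$, write $c=c_j^{t-1}$, $w=w_j^t$ and $Q=Q_j^t\ge n$. Its exponent changes by
$$x-\frac{nc^2w^2}{64}-\frac{w^2}{8Q},\qquad\text{where }x=\frac n{32}\Big(-2cw\xi+\frac{w^2\xi^2}Q\Big).$$
Here $|x|\le1$, $\mathbb Ex\le w^2/(16Q)$ and $\mathbb Ex^2\le nc^2w^2/64+w^2/(256Q)$. So this term does not increase in expectation either. The minimizing recipient therefore gives $\Phi_t\le\Phi_{t-1}$. ∎

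### B.3 Bounding the Envy

Fix a pair $(i,j)$. Write $S=S_m$ and $\omega_*=\max_{0\le t\le m}\omega_t$. For $q\in\{i,j\}$, define agent $i$'s valuation of the fees and of the head terms of $q$ by
$$C_q=K\frac{R_i^0}{R_q^0}+\sum_tR_i^tf_q^t,\qquad D_q=\sum_{t\in B_q}v_i^t\big(\psi_q^t+c_q^{t-1}w_q^t+\xi_q^t\big).$$
Her advantage from the menus in round $t$ is
$$\Delta_t=(v_i^t\varphi_i^t-R_i^tp_i^t)-(v_i^t\varphi_j^t-R_i^tp_j^t).$$
By (2), her envy equals $\sum_tv_i^t(\pi_j^t+\xi_j^t-\pi_i^t-\xi_i^t)$. Summation by parts gives
$$\sum_tv_i^tb_q^{t-1}=R_i^0b_q^0-Lb_q^m+\sum_tR_i^t(b_q^t-b_q^{t-1}).$$
After substituting (3), her own rounding errors outside $B_i$ cancel, and we obtain
$$\bar v_i(A_j)-\bar v_i(A_i)=L(b_i^m-b_j^m)+(C_i-C_j)+(D_j-D_i)+\sum_{t\notin B_j}z_t\xi_j^t-\sum_t\Delta_t.\tag{8}$$

**Lemma B.4.** $\displaystyle\sum_{t\notin B_j}z_t\xi_j^t-\sum_t\Delta_t\le K+C_j$.

*Proof.* **Step 1: the total advantage.** If $i$ uses a menu $F_i$ and $j$ uses $F_j$, the contribution to $\Delta_t$ is
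$$R_i\int_{h_j}^{h_i}\big(F_j(u)-F_j(h_j)\big)\,du\;-\;R_i\int_0^{h_i}\big(F_j(u)-F_i(u)\big)\,du.$$
Call the first term the *gain* and the subtracted term the *loss*. Gains are nonnegative by monotonicity. The step of the pair $(i,j)$ has gain exactly $\beta_t|z_t|$, and these gains sum to $S$. Let $Y$ be the total gain from (M1) and (M3).

Only (M3) can have a loss, and this loss is at most $\lambda R_i\max\{0,\kappa_i-\kappa_j\}/2$. If $\kappa_j<\kappa_i$, then $\kappa_j=2\theta_j/R_j$ and $R_j>\theta_jH^2\ge H$. The loss is then at most $\lambda(\theta_i-\rho_t\theta_j)$. By Lemmas B.1(d) and B.2, all losses total at most $(\omega_0+S)/4$. Hence
$$\sum_t\Delta_t\ge Y+\frac{3S}4-\frac{\omega_0}4.\tag{9}$$

**Step 2: quadratic gains.** Both $h_i$ and $h_j$ lie in $[0,\omega_t/R_i]$. Suppose that, on this interval,
$$|F_j(u)-F_j(h_j)|\ge\frac{\lambda R_i}{2\omega_t}|u-h_j|.\tag{10}$$
Then the gain is at least $\lambda z_t^2/(4\omega_t)$. We consider three kinds of rounds $t\notin B_j$.

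- *Late rounds.* Here $H^{-2}\le1/R_j\le\omega_t/R_i$. The derivative of (M1) is $\lambda/(H^{-2}+u)$, so (10) holds.
- *Early fresh rounds with $a_t>\varepsilon$.* These are flagged. We have $\kappa_j=2\theta_j/R_j\le2\omega_t/R_i$, and $h_j\le\kappa_j/2$ because $t\notin B_j$. Thus (M3) satisfies $|F_j(u)-F_j(h_j)|\ge\lambda\min\{|u-h_j|/\kappa_j,\,1/2\}$, which implies (10).
- *Early fresh rounds with $a_t\le\varepsilon$.* Here $W_t\le2P$, so $\beta_t\ge a_t/2=|z_t|/(2\omega_0)$. A quarter of the gain from the pair's step is therefore at least $z_t^2/(8\omega_0)$.

Let $I_1$ be the early fresh rounds outside $B_j$, and put $\Lambda^{(1)}=2\omega_0$. Let $I_2$ be the late rounds outside $B_j$, and let $\Lambda^{(2)}$ be the least $\Lambda_r$ that is at least $\max_{t\ge t_0}\omega_t$. This value occurs in (T6), since $R_i^{t_0}\le H^2\omega_{t_0}$ implies $\omega_t\le H^2\omega_{t_0}$ for $t\ge t_0$.

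For $e=1,2$, we have $\omega_t\le\Lambda^{(e)}$ on $I_e$ and $\Lambda^{(e)}\le2\omega_*$. The three cases give
$$\sum_{e=1}^2\sum_{t\in I_e}\frac{\lambda z_t^2}{4\Lambda^{(e)}}\le Y+\frac S4.$$

**Step 3: rounding errors.** Applying (6) to (T4) and (T6) gives
$$\sum_{t\in I_e}z_t\xi_j^t\le\sum_{t\in I_e}\frac{\lambda z_t^2}{4\Lambda^{(e)}}+\frac{24\ell\Lambda^{(e)}}{\lambda n}.$$
So $I_1\cup I_2$ contributes at most $Y+S/4+96\cdot10^4\ell^2\omega_*$.

Let $I_3$ be the early non-fresh rounds outside $B_j$, and put $M_t=\sum_{s\le t,\,s\in I_3}z_s\xi_j^s/S_s$. By (T5) and Lemma B.1(c), $|M_t|\le10(1+3\ell)/\nu\le1/16$ for all $t$. Since $S_t$ is nondecreasing,
$$\sum_{t\in I_3}z_t\xi_j^t=SM_m-\sum_t(S_t-S_{t-1})M_{t-1}\le\frac S8.$$
Together with (9), this bounds the left side of the lemma by $K\omega_*-S/4$.

**Step 4: fees.** We have $C_j/K=\rho_0+\sum_{t:R_j^t\le H}\rho_th_j^t$. Apply the first claim of Lemma B.1(a) while $R_j^t>H$, and the second afterwards. This gives
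$$\omega_*\le1+\frac{C_j}K+\frac S{\varepsilon H^{3/4}}.$$
Since $K\le\varepsilon H^{3/4}/4$, we conclude that $K\omega_*-S/4\le K+C_j$. ∎

**Lemma B.5.** $D_j-D_i\le10^{10}\ell^2$.

*Proof.* Put $e_t=v_i^t-\sigma w_j^t$ and $d^2=\sum_{t\in B_j}e_t^2$. Since $B_i$ consists of agent $i$'s best $H$ goods,
$$d^2\le2\big(\|w_i\|^2-\sigma\langle\bar v_i,w_j\rangle\big).$$

We first compare the head bonuses. Rearrange the entries of $x_{j,r}$ onto $B_i$ in agent $i$'s order. This does not decrease their value to $i$, and the result is feasible for her. Thus $\langle\bar v_i,x_{i,r}-x_{j,r}\rangle\ge0$ for every $r$.

Choose $r$ with $2^r\le\min\{\|w_i\|,\|w_j\|\}<2^{r+1}$. This index is available because both norms lie in $[1,\sqrt H]$. By Cauchy–Schwarz, $x_{q,r}=2^rw_q/\|w_q\|$ for $q=i,j$. Hence
$$\langle\bar v_i,\psi_i-\psi_j\rangle\ge\frac{\lambda2^r}{\|w_i\|}\big(\|w_i\|^2-\sigma\langle\bar v_i,w_j\rangle\big)\ge\frac{\lambda d^2}{4\bar\sigma}.$$

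Next, (3) gives $w_q^t(c_q^{t-1}w_q^t+\xi_q^t)=Q_q^{t-1}c_q^{t-1}-Q_q^tc_q^t$, and these terms sum to $-Lc_q^m$. The remaining part of $D_j-D_i$ therefore equals
$$L(c_i^m-\sigma c_j^m)+\sum_{t\in B_j}e_tc_j^{t-1}w_j^t+\sum_{t\in B_j}e_t\xi_j^t.$$
We bound its three terms.

- By (7), the first is at most $40\bar\sigma\sqrt{L\ell/n}$.
- By Cauchy–Schwarz and the bound on $U_j^m$, the second is at most $d\sqrt{800\ell/n}\le\frac{\lambda d^2}{16\bar\sigma}+\frac{3200\ell\bar\sigma}{\lambda n}$.
- By (T3), the third is at most $\frac{\lambda d^2}{16\bar\sigma}+\frac{96\ell\bar\sigma}{\lambda n}$.

Consequently,
$$D_j-D_i\le5\cdot10^9\ell^2\bar\sigma-\frac{\lambda d^2}{8\bar\sigma}.$$
If $\sigma\le2$, the lemma follows. If $\sigma>2$, then $|e_t|\ge\sigma/2$ on the $L$ goods of $T_j$, so $d^2\ge L\sigma^2/4$. The right side is then negative, because $\lambda L/32\ge10^{12}\ell^2/32$. ∎

*Proof of Theorem 4.1.* By (4), $C_i\le K(1+\ln H)$. Substituting this, (7), and Lemmas B.4 and B.5 into (8) gives
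$$\bar v_i(A_j)-\bar v_i(A_i)\le\frac L{25n}+K(2+60\ell)+10^{10}\ell^2\le\frac L{4n}.$$
For all $i,j\in N$, (T1) gives $|\sum_{t\in T_i}\xi_j^t|\le L/(10n)+60\ell$. Since $\sum_{t\in T_i}y_j^t\in[\frac L{2n},\frac{3L}{2n}]$, we obtain $\frac L{4n}\le|A_j\cap T_i|\le\frac{2L}n$. Thus (1) holds and Lemma 4.2 applies. Deleting the appended worthless goods preserves EF$k$. ∎

*Proof of Corollary 4.3.* Let $v_i$ denote costs. Replace the shares and rounding errors by
$$y_q^t=\frac1n-\pi_q^t+\frac1n\sum_{q'}\pi_{q'}^t,\qquad\xi_q^t=y_q^t-\mathbf 1[g_t\in A_q].$$
The range of $y$ and the moment bounds on $\xi$ are unchanged, so all estimates still hold. The left side of (8) becomes $\bar v_i(A_i)-\bar v_i(A_j)$. Hence
$$v_i(A_i\setminus T_i)=\tau_i\big(\bar v_i(A_i)-|A_i\cap T_i|\big)\le\tau_i\bar v_i(A_j)\le v_i(A_j),$$
and $|A_i\cap T_i|\le2L/n$. ∎

## C Omitted Proofs from Section 5

*Proof of Theorem 5.1.* We use the bisection adversary with $J=30k$ blocks of $b=\lfloor n/4\rfloor\ge n/5$ goods each, so $M=Jb$. Put $p=2^{-J-2}$ and $\mu=\lceil2pb\rceil$. Then $p^{k+1}\ge2^{-64k^2}\ge n^{-1/2}$.

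We claim that the liked sets can be chosen so that:

1. each agent likes at most $\mu$ goods in each block; and
2. every allocation of the $M$ goods exposes at least $n/4$ agents.

Let each agent like each good independently with probability $p$. By a Chernoff bound, the first property fails with probability at most $nJe^{-pb/3}<1/2$.

For the second property, fix an allocation. Since $M\le Jn/4$, at least $n/2$ agents each miss at least half of the blocks. The blocks missed by such an agent contain at least $3kn$ goods. Split these goods into groups of size $k+1$ within each bundle, discarding at most $k$ per bundle. This leaves at least $2kn/(k+1)\ge n$ disjoint groups.

The agent is exposed if she likes an entire group. She is therefore unexposed with probability at most $(1-p^{k+1})^n\le e^{-\sqrt n}$, independently of the other agents. Hence fewer than $n/4$ agents are exposed with probability at most $2^ne^{-n^{3/2}/4}$. There are at most $n^{8kn}$ allocations, and $n^{8kn}2^ne^{-n^{3/2}/4}<1/2$ for $n\ge2^{128k^2}$. This proves the claim.

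Fix such liked sets. Announce, for every agent, the multiset consisting of $M$ zeros and $\mu$ copies of $Z^e$ for each $e\in[2^J]$. Now run the bisection adversary. An agent's midpoints are distinct, so the first property ensures that her multiset is respected.

Finally, present each agent's unused values in any order. This takes $2^J\mu\le n/8+2^J<n/4$ further goods. By the second property, some exposed agent receives none of them, so the allocation is not $\alpha$-EF$k$. ∎
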